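# The Price of an Unknown Order for Sparsity Recovery in Mixtures of Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the sparsity structure of a mixture of linear regressions can be recovered when only an upper bound $K$ on its order is known. The bound may grow with $n$ or be infinite. We assume independent standard Gaussian features and errors, bounded coefficients, a bounded number of relevant features among $\exp(n^{o(1)})$, and nonzero slopes of size at least $\mu$. Components need not be separated, and their weights may be arbitrarily small.

For the proportion of the population in which a feature is active, we find the exact exponent of the minimax risk, and it has a phase transition. If $\mu\ge2$, the risk is $n^{-1/2+o(1)}$ for every $K\ge2$. If $\mu<2$, the exponent worsens with $K/\log n$, as prescribed by an extremal problem for Green potentials on an explicit planar domain, and then saturates at a positive value.

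All component supports can be recovered, at any order, if each has population mass at least $n^{-\gamma'}$ with $\gamma'<\pi^{-1}\arctan\sinh(\pi\mu/\sqrt2)$. This constant is sharp as the coefficient bound grows, given at least two relevant features and $K\gg\log^2n$. A polynomial rate persists when the components have unknown variances in a fixed range. One likelihood-based estimator attains all the upper bounds without knowing $\mu$.

## 1 Introduction

A mixture of regressions describes a population whose members respond to features in different ways. When the regression vectors are sparse, two questions arise. For what share of the population does a given feature matter? Which combinations of active features occur? Penalized likelihood methods address these questions when the number of components, or order, is known (Khalili and Chen, 2007; Städler et al., 2010).

The order is hard to estimate, and Khalili, Liu, Nguyen and Ho (2026) proposed to avoid estimating it. They fit a conservative number $K$ of components and read the sparsity structure from the fitted mixing measure. Their analysis fixes $K$, the dimension and the true mixing measure, and it requires strong identifiability. It leaves open the question that the proposal itself raises: how conservative may $K$ be, and what does a larger $K$ cost? For estimating the mixing measure the cost is severe. Even in one-parameter mixtures the minimax rate is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018).

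Several other works are close to ours. Mazumdar and Pal (2022) give efficient support recovery algorithms for equally weighted mixtures of sparse regressions, with sample size bounds that grow with the order. Cao et al. (2026) learn the joint density in time polynomial in the order. For infinite Gaussian location mixtures, arXiv:2612.13478 obtains near-polynomial rates for an isolated component, with upper and lower bounds that agree up to a constant in the exponent. Cai et al. (2007) estimate the proportion of nonzero normal means. In random coefficient regression, Holzmann and Meister (2019) show how the tails of the design govern density estimation, and Gaillac and Gautier (2019) use analytic continuation. To our knowledge, the minimax dependence of sparsity recovery on the order has not been determined.

We work in the Gaussian model of Section 2, with a bounded number of relevant features and minimum signal $\mu$, and make three contributions. First, for known error variance, we determine the minimax exponent for the prevalence of a feature, for every limit of $K/\log n$. An unknown order costs nothing in the exponent exactly when $\mu\ge2$ or $K=o(\log n)$. Second, we give an explicit threshold for recovering all sparsity patterns, which is sharp in the limit of a large coefficient range. Third, we prove a polynomial rate, at any order, when both intercepts and variances are unknown. This weakly identifiable model is listed as open by Khalili et al. (2026).

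The proofs bound a Hellinger modulus of continuity in the sense of Donoho and Liu (1991). Complex analysis has been used for such moduli by Moitra and Saks (2013) and Polyanskiy and Wu (2019), and Blaschke products are classical extremal functions in approximation theory (Fisher and Micchelli, 1980). Our main step is to identify the complex domain that the regression experiment determines.

Section 2 defines the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\nu\|$ for the total variation norm of a measure. The $N(0,v)$ density is $\varphi_v$, and $\varphi=\varphi_1$. The support of a vector is $\operatorname{supp}\beta=\{j:\beta_j\ne0\}$.

## 2 Sparse mixtures of regressions of unknown order

We observe $n$ independent copies of $(X,Y)$, where $X\sim N(0,I_p)$ and $Y$ has conditional density
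$$
q_G(y\mid x)=\int\varphi_v(y-\alpha-\beta^\top x)\,dG(\alpha,\beta,v).
$$
The mixing measure $G$ lives on $[-B,B]^{p+1}\times[v_0,1]$, with $0<v_0\le1$. The case $v_0=1$ is that of known variance.

Let $\mathcal G_K$ be the class of mixing measures with at most $K$ atoms and at most $d$ relevant features. Feature $j$ is relevant if $G\{\beta_j\ne0\}>0$. For $K=\infty$ the measure need not be discrete.

The minimum signal $\mu(G)$ is the largest $\mu\in[0,B]$ such that, $G$-almost surely, every nonzero slope has absolute value at least $\mu$. Put $\mathcal G_K(\mu)=\{G\in\mathcal G_K:\mu(G)\ge\mu\}$. Our targets are
$$
P_j(G)=G\{\beta_j\ne0\},\qquad Q_G(A)=G\{\operatorname{supp}\beta=A\},\qquad \mathcal A(G)=\{A:Q_G(A)>0\}.
$$
These are the *prevalence* of feature $j$, the *pattern law*, and the family of *sparsity patterns*. The mass of one pattern may be spread over arbitrarily many components.

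## 3 Estimating the sparsity structure

### 3.1 Why estimating the mixing measure falls short

The usual argument estimates the true measure $G_0$ in Wasserstein distance and matches fitted atoms to true ones. It rests on a local inequality between the Hellinger and Wasserstein distances (Chen, 1995; Ho et al., 2022). The constant in that inequality depends on $G_0$ and $K$, and it degenerates when atoms approach one another. Yet nearby atoms have the same support, so there is no need to resolve them. We therefore compare the Hellinger distance directly with the pattern law.

### 3.2 A largest-gap likelihood method

The comparison requires the fitted measure to satisfy the minimum-signal condition too. Let $\ell_n(G)=\sum_i\log q_G(Y_i\mid X_i)$ and $a_n=(\log n)^{d+4}+d\log p$. Define
$$
\hat G_n\in\operatorname{argmax}\Big\{\mu(G):\ G\in\mathcal G_K,\ \ \ell_n(G)\ge\max_{\mathcal G_K}\ell_n-a_n\Big\}.
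$$
Thus, among nearly maximal fits, we choose one whose smallest nonzero slope is largest. A maximizer exists because $\mathcal G_K$ is weakly compact, $\ell_n$ is continuous and $\mu(\cdot)$ is upper semicontinuous. We take any measurable choice. The method does not use $\mu$, and $K=\infty$ is allowed.

## 4 Asymptotic Study

### 4.1 Preliminaries

Throughout, $0<\mu<B$, $d\ge1$ and $v_0$ are fixed. The dimension $p\ge d$ satisfies $\log p\le n^{o(1)}$, and $2\le K=K_n\le\infty$.

Put $E=\{t\in\mathbb R:\mu\le|t|\le B\}$, $E_0=E\cup\{0\}$ and $D(y)=\operatorname{dist}(y,E_0)$. Define
$$
\Omega=\Big\{z\in\mathbb C:\ \operatorname{Re}(y-z)^2+\tfrac12\big(1-D(y)^2\big)>0\ \text{ for all }y\in\mathbb R\Big\}.\tag{1}
$$
The expression in (1) is convex in $y$. Minimizing it gives $\Omega=\{u+iw:w^2<H(u)\}$, where
$$
H(u)=\begin{cases}\frac12-\frac{\mu^2}{8}+\big(|u|-\frac\mu2\big)^2,&\frac\mu4\le|u|\le\frac{3\mu}4,\\[2pt] \frac12-D(u)^2,&\text{otherwise.}\end{cases}
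$$
So $\Omega$ is a neighborhood of $E_0$ with necks at $\pm\mu/2$. For $\mu<2$ it is simply connected. At $\mu=2$ the necks close and cut $0$ off from $E$.

For $\mu<2$, let $g$ be the Green function of $\Omega$, with singularity $-\log|z-b|$, and write $U^m(z)=\int g(z,b)\,dm(b)$. For $\kappa\in[0,\infty]$ define
$$
\Psi(\kappa)=\sup\Big\{U^m(0):\ m\text{ a measure on }E,\ \ m(E)\le2\kappa,\ \ U^m\le\tfrac12\text{ on }\Omega\Big\}.\tag{2}
$$
For $\mu\ge2$ put $\Psi\equiv0$.

Still for $\mu<2$, let $\omega\in(0,1)$ be the probability that planar Brownian motion started at $0$ leaves $\Omega$ before it hits $E$. Let $\lambda$ be the equilibrium measure of $E$, so that $U^\lambda=1$ on $E$, and put $\kappa_*=\lambda(E)/4$.

### 4.2 Main Results

**Theorem 1.** *Let $v_0=1$ and $K_n/\log n\to\kappa\in[0,\infty]$.*

*(i) The minimax risk satisfies*
$$
\inf_{\hat P}\ \sup_{G_0\in\mathcal G_{K_n}(\mu)}\mathbb E\max_{j\le p}|\hat P_j-P_j(G_0)|=n^{-1/2+\Psi(\kappa)+o(1)},
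$$
*and $\hat P_j=P_j(\hat G_n)$ attains this rate. In particular, if $\mu\ge2$, the rate is $n^{-1/2+o(1)}$ even for $K=\infty$.*

*(ii) If $\mu<2$, then $\Psi$ is concave and nondecreasing, and $\Psi(\kappa)/\kappa\to2g(0,\mu)>0$ as $\kappa\downarrow0$. For every $\kappa\ge\kappa_*$ the rate is $n^{-\omega/2+o(1)}$.*

Below the threshold, and for small $\kappa$, the risk behaves on the exponential scale like $n^{-1/2}e^{2Kg(0,\mu)}$. This growth stops once $K$ reaches $\kappa_*\log n$. From then on, even a continuum of components leaves the exponent unchanged.

We turn to the joint patterns. Put
$$
\gamma=\frac1\pi\arctan\sinh\Big(\frac{\pi\mu}{\sqrt2}\Big).
$$
For $\mu=\frac14,\frac12,1,2$, this is about $0.17,\ 0.30,\ 0.43,\ 0.49$. Let $\mathcal G_K(\mu,\gamma')$ consist of the $G\in\mathcal G_K(\mu)$ for which $Q_G(A)\ge n^{-\gamma'}$ for all $A\in\mathcal A(G)$.

**Theorem 2.** *Let $v_0=1$.*

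*(i) For every $B$ and every sequence $K_n$,*
$$
\sup_{G_0\in\mathcal G_{K_n}(\mu)}\mathbb E\|Q_{\hat G_n}-Q_{G_0}\|\le n^{-\gamma+o(1)}.
$$
*If $\gamma'<\gamma$, then $\{A:Q_{\hat G_n}(A)>n^{-\gamma'}/2\}=\mathcal A(G_0)$ with probability tending to one, uniformly over $\mathcal G_{K_n}(\mu,\gamma')$.*

*(ii) Let $\gamma'>\gamma$, $d\ge2$ and $K_n/\log^2n\to\infty$. There is $B_0=B_0(\mu,\gamma')$ such that the following holds for $B\ge B_0$. Every estimator of $\mathcal A(G_0)$ has worst-case error probability at least $\frac12-o(1)$ over $\mathcal G_{K_n}(\mu,\gamma')$. Every estimator of $Q_{G_0}$ has worst-case risk at least $(\frac12-o(1))n^{-\gamma'}$ over the same class.*

The last result allows a different unknown variance in each component.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every $v_0\in(0,1]$, every sequence $K_n$ and all large $n$,*
$$
\sup_{G_0\in\mathcal G_{K_n}(\mu)}\mathbb E\|Q_{\hat G_n}-Q_{G_0}\|\le n^{-c_0\min(\mu,1)}.
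$$

The lower bound of Theorem 2(ii) applies to this larger class, and $\gamma\le\min(\mu/\sqrt2,1/2)$. Hence, among exponents valid for all $B$, $d$ and $K$, the one in Theorem 3 is optimal up to an absolute factor.

**Remark 1.** The threshold $2$ can be seen directly when $p=1$, $v_0=1$ and there is no intercept. Let $b=\pm\mu/2$, $R=Y-bX$, $w(t)=\min(t,1)$ and $s>0$. With $\Phi$ the normal distribution function, put
$$
\psi_b=\frac{1\{X>0\}}{\varphi(X)}\Big[w'(X)\,\Phi(R/s)+w(X)\,\frac{(1+s^2)R\,\varphi(R/s)}{s^3X}\Big].
$$
Given $\beta$ and $X=t$, the bracket has mean $(wM)'(t)$, where $M(t)=\Phi\big((\beta-b)t/\sqrt{1+s^2}\big)$. Thus $\mathbb E[\psi_b\mid\beta]=1\{\beta>b\}$. The second moment is at most
$$
C+C\int_1^\infty\exp\Big\{\frac{t^2}2-\frac{\mu^2t^2}{4(2+s^2)}\Big\}\,dt,
$$
which is finite for $\mu>2$ and small $s$. The sample mean of $\psi_{\mu/2}+1-\psi_{-\mu/2}$ is then an unbiased, root-$n$ consistent estimator of the prevalence at any order.

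**Remark 2.** Unbounded features are essential. Suppose instead that $X_1$ has a bounded density with compact support. For every $\tau>0$ this density is at most $C_\tau\varphi_{\tau^2}$. The squared Hellinger distance is linear in the design density, so the lower bound of Theorem 1 applies with $(\tau\mu,\tau B)$ in place of $(\mu,B)$. As $\tau\to0$, both $\omega$ and $\kappa_*$ tend to zero, because $\Omega$ contains the disc $|z|<1/\sqrt2$. Hence no polynomial rate is possible when $\liminf K_n/\log n>0$.

## 5 Summary and Discussion

With Gaussian features and a minimum signal, the sparsity structure can be estimated at a polynomial rate with no knowledge of the order. For prevalences and known variance, Theorem 1 gives the exact worst-case cost of allowing $K$ components, and the cost vanishes at signal-to-noise ratio $2$.

The rates are determined only up to factors $n^{o(1)}$, and $d$ and $\mu$ are fixed. We have not found the exact exponent for joint patterns at a fixed $B$, or for unknown variances. The estimator is defined by a global optimization, and we make no claim about its running time. Correlated designs and non-Gaussian responses remain open.

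## Appendix A. Notation and Conventions

Let $p_G$ be the joint density of $(X,Y)$ and $h^2(G,G')=\int(\sqrt{p_G}-\sqrt{p_{G'}})^2$. Constants may depend on $\mu,B,d,v_0$ and on quantities fixed during a proof. They never depend on $n$, $p$, $K$ or the mixing measures. We write $f\lessapprox\delta^\theta$ if $|f|\le C_\eta\delta^{\theta-\eta}$ for every $\eta>0$.

In the upper bounds, $G,G'\in\mathcal G_K(\mu)$ satisfy $h(G,G')\le\delta<1$. Discarding features that are irrelevant to both leaves $h$ unchanged, so we take $x\in\mathbb R^k$ with $k\le2d$. Let $\nu$ be the difference of the laws of $\beta$ under $G$ and $G'$. It lives on $E_0^k$, and $\hat\nu(\xi)=\int e^{i\xi^\top\beta}d\nu$.

By Proposition C.1, outside an event of probability $6/n^2$ we may take
$$
G=\hat G_n,\qquad G'=G_0,\qquad\delta=(6a_n/n)^{1/2}=n^{-1/2+o(1)}.
$$
Our losses are bounded, so this event does not affect the risk bounds.

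## Appendix B. Proof of the Main Results

### B.1 Proof of Theorem 1

**Part (i).** Fix $j$ and let $\rho$ be the $j$th marginal of $\nu$. Put
$$
F(z)=z\int\frac{d\rho(b)}{z-b},\qquad\Omega_r=\{u+iw:w^2<H(u)+r\},
$$
where $r>0$ is small. The function $F$ is holomorphic off $E$, and $|F(0)|=|P_j(G)-P_j(G')|$. On bounded sets $|F(z)|\le C/\operatorname{dist}(z,E)$. Lemma C.4 gives $F\lessapprox\delta$ on $\partial\Omega_r$.

**Step 1: Upper bound for $\mu\ge2$.** The function $F$ is bounded by a constant on $\Omega_r\cap\{|\operatorname{Re}z|<\mu/2\}$. Since $H(\mu/2)\le0$, the boundary of this set lies in $\partial\Omega_r$, except for at most two segments of length at most $2\sqrt r$ centered at $\pm\mu/2$. Their harmonic measure at $0$ tends to zero with $r$. By (D1), $F(0)\lessapprox\delta$.

**Step 2: Upper bound for $\mu<2$.** Let $E_r\subset\Omega\setminus\{0\}$ be the closed $r$-neighborhood of $E$. Let $g_r$ and $U_r^m$ denote the Green function and potentials of $\Omega_r$. Put $f=\log(n^{1/2-r}|F|)/\log n$. For large $n$, we have $f\le0$ on $\partial\Omega_r$ and $f\le\frac12$ on $\partial E_r$.

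If $\kappa<\infty$, then $F$ has at most $2K$ poles $b_i\in E$, all simple. The maximum principle gives $f\le\sum_ig_r(\cdot,b_i)/\log n$. Thus $f\le s$ on $\partial E_r$, where
$$
s=\min\Big\{\frac12,\ \frac1{\log n}\sum_ig_r(\cdot,b_i)\Big\}.
$$
If $\kappa=\infty$, take $s=\frac12$. In both cases $s$ is continuous and superharmonic. By (D2) there is a measure $m$ on $E_r$ with $U_r^m\le s$, and equality holds on $E_r$. The maximum principle on $\Omega_r\setminus E_r$ gives $f(0)\le U_r^m(0)$.

If $\kappa<\infty$, integrate $U_r^m\le\sum_ig_r(\cdot,b_i)/\log n$ against the equilibrium measure of $E_r$. This gives $m(E_r)\le2K/\log n\le2\kappa+r$. Therefore
$$
|F(0)|\le n^{-1/2+r+\Psi_r},
$$
where $\Psi_r$ is the value of (2) with $\Omega_r$, $E_r$ and $2\kappa+r$ in place of $\Omega$, $E$ and $2\kappa$.

It remains to show that $\limsup_{r\to0}\Psi_r\le\Psi(\kappa)$. Take nearly optimal measures $m_r$. Their masses are bounded, since $U_r^{m_r}(0)\le\frac12$ and $g_r(0,\cdot)\ge g(0,\cdot)\ge c$ on $E_r$. Any weak limit $m$ lives on $E$ and has mass at most $2\kappa$. It satisfies $U^m\le\frac12$, because $g\le g_r$ and $g$ is lower semicontinuous. By (D3), $g_r(0,\cdot)\to g(0,\cdot)$ uniformly near $E$. So $U_r^{m_r}(0)\to U^m(0)\le\Psi(\kappa)$ along the subsequence.

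**Step 3: Lower bound.** We use measures under which only $\beta_1$ can be nonzero. Perturbing the weights of two atoms at $0$ and $\mu$ gives the lower bound $cn^{-1/2}$. This suffices when $\Psi(\kappa)=0$.

Otherwise, fix $\eta>0$ and a measure $m$ feasible in (2) with $U^m(0)>0$. Take $\rho_n,\Lambda_n,\Gamma$ from Lemma C.6, applied to $\Omega$, $E$ and $m$. Let $\bar G$ be uniform on a fixed finite net $\mathcal N\subset E_0$, and put
$$
G_\pm=(1-\|\rho_n^+\|)\,\bar G+\rho_n^\pm.\tag{3}
$$
By Lemma C.6(a) and (b), these belong to $\mathcal G_{K_n}(\mu)$ for large $n$. Their prevalences differ by at least $n^{-1/2+U^m(0)-\eta}$.

Let $\bar D(y)=\operatorname{dist}(y,\mathcal N)$. Then $q_{\bar G}(xy\mid x)\ge c\,e^{-x^2\bar D(y)^2/2}$ and $q_{G_+}+q_{G_-}\ge q_{\bar G}$. Lemma C.6(c), Minkowski's inequality and the substitution $y\mapsto xy$ give
$$
\begin{aligned}
h^2(G_+,G_-)&\le\|\Lambda_n\|^2\sup_{z\in\Gamma}\iint\frac{|\varphi(y-zx)|^2}{q_{\bar G}(y\mid x)}\,\varphi(x)\,dy\,dx\\
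&\le C\|\Lambda_n\|^2\sup_{z\in\Gamma}\iint|x|\exp\Big\{-x^2\Big[\operatorname{Re}(y-z)^2+\tfrac12\big(1-\bar D(y)^2\big)\Big]\Big\}dx\,dy.
\end{aligned}
$$
With $D$ in place of $\bar D$, the square bracket is at least $c(1+y^2)$, by (1) and the compactness of $\Gamma\subset\Omega$. This remains true for $\bar D$ if the net is fine enough. The inner integral is the reciprocal of the bracket, so $h^2(G_+,G_-)=o(1/n)$. Apply (D4), let $\eta\to0$, and optimize over $m$.

**Part (ii).** Concavity and monotonicity follow from (2). On the real axis $g(0,\cdot)$ is even and decreases away from $0$, so $\Psi(\kappa)\le2\kappa g(0,\mu)$. Conversely, for fixed small $\eta$, the uniform measure of mass $2\kappa$ on $[\mu,\mu+\eta]$ is feasible when $\kappa$ is small. This gives the slope at zero.

The maximum principle on $\Omega\setminus E$ gives $U^m(0)\le(1-\omega)/2$ for every feasible $m$. Equality holds for $m=\lambda/2$, which is feasible when $\kappa\ge\kappa_*$. ∎

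### B.2 Proof of Theorem 2

**Part (i).** Take the Fourier transform in $y$ in Lemma C.3. Since $D_x(y)\ge|y|-C|x|$,
$$
e^{-t^2/2}|\hat\nu(tx)|\le C\delta^{1-\eta}(1+|x|)\,e^{(1/4+\eta)|x|^2}.
$$
The choice $t^2=|\xi|/\sqrt2$, $x=\xi/t$ gives
$$
|\hat\nu(\xi)|\le C\delta^{1-\eta}e^{(1/\sqrt2+2\eta)|\xi|}.
$$
Here $\eta$ is arbitrary, and $\omega_{1/\sqrt2}=2\gamma$ in the notation of Lemma C.5. That lemma yields $\|Q_G-Q_{G'}\|\lessapprox\delta^{2\gamma}$, which implies both assertions.

**Part (ii).** Put $\eta=(\gamma'-\gamma)/4$ and $T=\{t\in\mathbb R:\mu\le|t|\le B'\}$. Consider
$$
V_1=\{|\operatorname{Re}z|<B'+1,\ |\operatorname{Im}z|<1/\sqrt2\},\qquad V_2=\{|z|<R\}.
$$
Let $m_i$ be half the equilibrium measure of $T$ in $V_i$. As $B'\to\infty$, the potential of $m_1$ at $0$ tends to $\frac12-\gamma$, by the strip calculation in Lemma C.5. Fix $B'$ so that it exceeds $\frac12-\gamma-\eta$. By recurrence of planar Brownian motion, we can then fix $R\ge B'+2$ so that the potential of $m_2$ at $0$ exceeds $\frac12-\eta$.

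Lemma C.6 gives $(\rho_n,\Lambda_n,\Gamma)$ for $V_1$ and $(\rho_n',\Lambda_n',\Gamma')$ for $V_2$. The product $\nu_n=\rho_n\otimes\rho_n'$ has total mass zero, norm tending to zero and $O(\log^2n)$ atoms. Its mass at the origin is at least $n^{-\gamma-4\eta}=n^{-\gamma'}$.

Put $\vartheta=1/(2R+2\mu)$, $M=(B'+1+\mu)/\vartheta$ and $B_0=B'+1+M$. For $B\ge B_0$, let $\bar G$ be uniform on a fine finite net $\mathcal N$ of $E_0^2\setminus\{0\}$. Define $G_\pm$ as in (3), with $\nu_n$ in place of $\rho_n$. The empty pattern has mass at least $n^{-\gamma'}$ under $G_+$ and mass zero under $G_-$. The other three patterns have masses bounded below under both. By (D4), it suffices to prove $h^2(G_+,G_-)=o(1/n)$.

For each $x$, the difference $q_{G_+}-q_{G_-}$ is the integral of $\varphi(y-z^\top x)$ against either $\rho_n\otimes\Lambda_n'$ or $\Lambda_n\otimes\rho_n'$. Both measures have norm $o(n^{-1/2})$, and we may choose between them according to $x$. For complex $s$ and real $s_0$,
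$$
\int\frac{|\varphi(y-s)|^2}{\varphi(y-s_0)}\,dy=e^{|s-s_0|^2}.
$$
Hence, with $z$ ranging over the support of the chosen measure,
$$
\int\frac{(q_{G_+}-q_{G_-})^2}{q_{\bar G}}\,dy\le o(1/n)\,\sup_z\,\min_{b\in\mathcal N}\,e^{|x^\top(z-b)|^2}.\tag{4}
$$
For a unit vector $x$, we first choose $b\in E_0^2\setminus\{0\}$ as follows.

- If $|x_2|\le\vartheta$, use $\rho_n\otimes\Lambda_n'$ and $b=(z_1,\mu)$. Then $|x^\top(z-b)|\le\frac12$.
- If $|x_1|\le\vartheta$, use $\Lambda_n\otimes\rho_n'$ and $b=(\mu,z_2)$. The same bound holds.
- Otherwise, use $\Lambda_n\otimes\rho_n'$ and $b=\operatorname{Re}z+M(-x_2,x_1)$. Both coordinates of $b$ have absolute value in $[\mu,B_0]$, and $|x^\top(z-b)|\le\max_\Gamma|\operatorname{Im}z_1|<1/\sqrt2$.

Now round $b$ to the net. If the net is fine enough, (4) is at most $o(1/n)e^{c|x|^2}$ for some $c<\frac12$. Integrating against the Gaussian design gives the claim. ∎

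### B.3 Proof of Theorem 3

Let
$$
F(\xi,t)=\int e^{i\xi^\top\beta+it\alpha-vt^2/2}\,d(G-G'),
$$
so that $F(\xi,0)=\hat\nu(\xi)$. For real $t$, $F(tx,t)$ is the Fourier transform of $q_G(\cdot\mid x)-q_{G'}(\cdot\mid x)$. Therefore $\mathbb E|F(tX,t)|\le2\delta$.

Let $\theta_0$ be the harmonic measure at $0$ of $[1,2]$ in $\{|t|<3\}\setminus[1,2]$. Put $c=\theta_0/12$, $L=\log(1/\delta)$ and $t_0=\sqrt{cL}$. For $|\xi|\le cL$, $t\in[t_0,2t_0]$ and small $\delta$,
$$
\int_{\xi+[0,1]^k}|F(\xi',t)|\,d\xi'\le C\delta\,t^ke^{cL/2}\le\delta^{3/4}.
$$
Lemma C.2 gives $|F(\xi,t)|\le\delta^{1/2}$ for these $\xi$ and $t$. For complex $|t|\le3t_0$,
$$
|F(\xi,t)|\le2e^{3Bt_0+9t_0^2/2}\le\delta^{-5c}.
$$
By (D1), $|\hat\nu(\xi)|\le\delta^{\theta_0/2-5c}=\delta^c$ whenever $|\xi|\le cL$. Since $|\hat\nu|\le2$, it follows that $|\hat\nu(\xi)|\le2\delta^ce^{|\xi|}$ for all $\xi$.

Lemma C.5 now gives $\|Q_G-Q_{G'}\|\lessapprox\delta^{c\omega_1}$. Concavity of $\arctan\sinh$ on $[0,\infty)$ gives $\omega_1\ge\min(\mu,1)/2$. The theorem follows with $c_0=c/5$. ∎

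## Appendix C. Additional Results

### C.1 Convergence of the density estimator

The next proof uses the moment-matching brackets of Ghosal and van der Vaart (2001) and a standard likelihood ratio argument (Wong and Shen, 1995).

**Proposition C.1.** *For large $n$, every $K$ and every $G_0\in\mathcal G_K$, with probability at least $1-6/n^2$,*
$$
\mu(\hat G_n)\ge\mu(G_0)\qquad\text{and}\qquad h^2(\hat G_n,G_0)\le6a_n/n.
$$

*Proof.* Fix a set $S$ of $d$ features, and consider the measures whose relevant features lie in $S$. For a large constant $C$, the envelope of their densities has mass at most $n^{-2}$ outside the region
$$
\max_{j\in S}|x_j|\le4\sqrt{\log n},\qquad|y|\le C\sqrt{\log n}.
$$
Inside this region, truncating the exponential series approximates the kernel within $n^{-4}$ by a polynomial of degree $O(\log n)$ in $(\alpha,\beta_S,v^{-1/2})$. By Carathéodory's theorem, the corresponding moments of $G$ are matched by a measure with $O((\log n)^{d+2})$ atoms. Round its atoms and weights to mesh $n^{-4}$. Add $n^{-2}$ to its conditional density inside the region, and use the envelope outside.

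Letting $S$ vary, we obtain $N$ functions $u$ with $\int u\le1+1/n$, such that every $p_G$ lies below one of them. Moreover,
$$
\log N\le C(\log n)^{d+3}+d\log p\le a_n-2\log n.
$$
By Markov's inequality, the probability that $\prod_i(u/p_{G_0})(X_i,Y_i)>e^{a_n}$ for some $u$ is at most $e/n^2$. Outside that event $G_0$ is feasible in the definition of $\hat G_n$, so $\mu(\hat G_n)\ge\mu(G_0)$.

Next, suppose that $p_G\le u$ and $h^2(G,G_0)>t=6a_n/n$. Since $\|\sqrt u-\sqrt{p_G}\|_2^2\le1/n$, we have $\|\sqrt u-\sqrt{p_{G_0}}\|_2^2\ge t/2-1/n$. Thus $\int\sqrt{up_{G_0}}\le1+1/n-t/4$. If such a $G$ is feasible, then $\prod_i(u/p_{G_0})^{1/2}(X_i,Y_i)\ge e^{-a_n/2}$. The probability that this happens for some such $u$ is at most $Ne^{a_n/2+1-nt/4}\le e/n^2$. ∎

### C.2 Relation between the Hellinger distance and the sparsity structure

**Lemma C.2.** *Let $\mathcal F$ be a family of entire functions on $\mathbb C^l$ that is uniformly bounded on each compact set. Let $I\subset\mathbb R^l$ be a box with nonempty interior, $R>0$ and $\eta\in(0,1)$. Then*
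$$
\sup_{|z|\le R}|F(z)|\le C\|F\|_{L^1(I)}^{1-\eta}\qquad\text{for all }F\in\mathcal F.
$$

*Proof.* Enlarge $R$ so that the ball contains $I$. We may assume $0<\epsilon=\|F\|_{L^1(I)}<1$. For every $M>1$, Cauchy's estimates show that the Taylor polynomial of degree $N$ is within $C_MM^{-N}$ of $F$ on the ball. By expansion in Legendre polynomials, every polynomial $P$ of degree $N$ satisfies $\sup_{|z|\le R}|P|\le A^{N+1}\|P\|_{L^1(I)}$, where $A$ depends only on $I$ and $R$.

Hence $\sup_{|z|\le R}|F|\le C_M'A^N(\epsilon+M^{-N})$. Take $N=\lceil\log(1/\epsilon)/\log M\rceil$, with $M$ so large that $\log A\le\eta\log M$. ∎

The next lemma removes the intercept at no cost in the exponent. Let $D_x(y)=\min_{b\in E_0^k}|y-b^\top x|$.

**Lemma C.3.** *Let $v_0=1$. For every small $\eta>0$ and all real $x,y$,*
$$
\Big|\int\varphi(y-\beta^\top x)\,d\nu(\beta)\Big|\le C\delta^{1-\eta}\exp\Big\{\big(\tfrac14+\eta\big)|x|^2-\big(\tfrac14-\eta\big)D_x(y)^2\Big\}.
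$$

*Proof.* Put $q_G(y\mid u,x)=\int\varphi(y-\alpha u-\beta^\top x)\,dG$, and let $\Delta(u,x,y)$ be the difference of these functions for $G$ and $G'$. Since $|\varphi(s)|\le e^{(\operatorname{Im}s)^2/2}$, the real translates of all such $\Delta$ form a family as in Lemma C.2.

Let $u\in[1-\eta,1]$ and let $Z$ be an independent standard normal variable. The pair $(uX,\ uY+\sqrt{1-u^2}Z)$ has density $f_u(x)q_G(y\mid u,x)$, where $f_u$ is the $N(0,u^2I_k)$ density. This transformation cannot increase the Hellinger distance, so
$$
\iint\frac{\Delta(u,x,y)^2}{q_G(y\mid u,x)+q_{G'}(y\mid u,x)}\,f_u(x)\,dy\,dx\le2\delta^2.
$$
Consider the box $[1-\eta,1]\times\big((x,y)+[0,1]^{k+1}\big)$. On it, $f_u\ge ce^{-(1/2+2\eta)|x|^2}$, and the denominator is at most $Ce^{-(1/2-\eta)D_x(y)^2}$. So the $L^1$ norm of $\Delta$ on the box is at most
$$
C\delta\exp\Big\{\big(\tfrac14+\eta\big)|x|^2-\big(\tfrac14-\tfrac\eta2\big)D_x(y)^2\Big\}.
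$$
Lemma C.2 now bounds $\Delta(0,x,y)$ as claimed. ∎

**Lemma C.4.** *Let $v_0=1$, let $\rho$ be the $j$th marginal of $\nu$, and put $\mathcal C(z)=\int(z-b)^{-1}d\rho(b)$. Then $\mathcal C\lessapprox\delta$ uniformly on compact subsets of $O=\{u+iw:w^2>H(u)\}$.*

*Proof.* Define the open set
$$
W=\Big\{(y,z)\in\mathbb R\times\mathbb C:\ \operatorname{Re}(y-z)^2+\tfrac12\big(1-D(y)^2\big)<0\Big\}.
$$
On $W$ we have $\operatorname{Re}\{(y-b)^2-(y-z)^2\}>\frac12$ for $b\in E_0$. By Fubini's theorem,
$$
\mathcal C(2y-z)-\mathcal C(z)=2(z-y)\int_0^\infty t\,e^{t^2(y-z)^2/2}\int e^{-t^2(y-b)^2/2}\,d\rho(b)\,dt.
$$
Bound the inner integral by Lemma C.3 at the point $(te_j,ty)$, where $e_j$ is the $j$th unit vector. For small $\eta$ the outer integral converges, and we obtain
$$
\mathcal C(2y-z)-\mathcal C(z)\lessapprox\delta\qquad\text{on compact subsets of }W.\tag{5}
$$

Let $z_0\in O$. There is $y_0$ with $(y_0,z_0)\in W$, and then also $(y_0,2y_0-z_0)\in W$. Apply (5) twice, reflecting first about $y_0$ and then about $y_0+s/2$. For some $r>0$ this gives
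$$
\mathcal C(z+s)-\mathcal C(z)\lessapprox\delta\qquad\text{for }|z-z_0|\le r,\ s\in[-r,r].
$$
If $r$ is small, the left side is holomorphic in $|s|<2r$ and bounded there by a constant. The harmonic measure of $[-r,r]$ tends to one near $0$. So for each $\eta$, (D1) bounds the left side by $C\delta^{1-\eta}$ on a disc about $s=0$ whose radius does not depend on $\delta$. Cauchy's estimate gives $\mathcal C'\lessapprox\delta$ near $z_0$, and hence on compact subsets of $O$.

The set $O$ is connected and contains $\{|z|\ge B+2\}$. By the maximum principle, $z^2\mathcal C'(z)\lessapprox\delta$ on that exterior region. Integrating from infinity, where $\mathcal C$ vanishes, along paths in $O$ proves the lemma. ∎

**Lemma C.5.** *Let $a>0$, and suppose that $|\hat\nu(\xi)|\le\epsilon e^{a|\xi|}$ on $\mathbb R^k$. Then*
$$
\|Q_G-Q_{G'}\|\lessapprox\epsilon^{\omega_a},\qquad\omega_a=\frac2\pi\arctan\sinh\frac{\pi\mu}{2a}.
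$$

*Proof.* We may assume $\epsilon<1$. By inclusion–exclusion, it suffices to bound $\nu\{\beta_J=0\}$ for each nonempty set $J$ of coordinates. The hypothesis passes to marginals, so we may take $J$ to be the full set. Put
$$
F(z)=\int\frac{z^2}{z^2-\beta^\top\beta}\,d\nu(\beta).
$$
This function is holomorphic off the rays $\{t\in\mathbb R:|t|\ge\mu\}$, and $F(0)=\nu\{0\}$.

Fix $a<a_1<a_2$, $R>0$ and $0<c<\pi/(2a_2)$. Let $|\operatorname{Im}z|=a_2$ and $|\operatorname{Re}z|\le R$. For complex $\beta$ we have $|\operatorname{Im}\sqrt{\beta^\top\beta}|\le|\operatorname{Im}\beta|$. Hence
$$
\beta\mapsto\frac{z^2}{z^2-\beta^\top\beta}\prod_j\operatorname{sech}(c\beta_j)
$$
is holomorphic and decays exponentially on the tube $|\operatorname{Im}\beta|\le a_1$. A shift of contour shows that its Fourier transform is $O(e^{-a_1|\xi|})$.

The Fourier transform of the measure $\prod_j\cosh(c\beta_j)\,\nu$ is an average of the values $\hat\nu(\xi+i\theta)$ over $\theta\in\{\pm c\}^k$. By Lemma C.2 it is at most $C\epsilon^{1-\eta}e^{a|\xi|}$. Parseval's formula gives $F(z)\lessapprox\epsilon$.

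Apply (D1) on the rectangle $\{|\operatorname{Re}z|<R,\ |\operatorname{Im}z|<a_2\}$ with the closed $r$-neighborhood of the rays removed. There $F$ is bounded by a constant. Let $R\to\infty$, $r\to0$ and $a_2\downarrow a$. The harmonic measure of the top and bottom sides tends to the probability that Brownian motion from $0$ leaves the strip $|\operatorname{Im}z|<a$ before it hits the rays.

To compute this probability, put $\tau=\tanh(\pi\mu/2a)$. The function $\{\tau^2-\tanh^2(\pi z/2a)\}^{1/2}$ maps the slit strip holomorphically into the right half-plane and sends $0$ to $\tau$. It sends the rays into $\{iw:|w|<\sqrt{1-\tau^2}\}$ and the edges of the strip into the rest of the imaginary axis. The probability is therefore $\frac2\pi\arctan(\tau/\sqrt{1-\tau^2})=\omega_a$. ∎

### C.3 Least favorable perturbations

**Lemma C.6.** *Let $V\ni0$ be a bounded simply connected domain that is symmetric about the real axis. Let $T\subset(V\cap\mathbb R)\setminus\{0\}$ be compact. Let $m$ be a measure on $T$ whose Green potential in $V$ is at most $\frac12$ everywhere and equals $\theta>0$ at $0$.*

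*For every $\eta>0$ there are $\epsilon>0$, a compact set $\Gamma\subset V$, real measures $\rho_n$ on $T\cup\{0\}$ and complex measures $\Lambda_n$ on $\Gamma$ such that, for large $n$:*

*(a) $\rho_n$ has total mass zero, $\|\rho_n\|\to0$ and $\rho_n\{0\}\ge n^{-1/2+\theta-\eta}$;*

*(b) each of $\rho_n^+$ and $\rho_n^-$ consists of at most $\frac12(1-\epsilon)m(T)\log n+1$ atoms;*

*(c) $\|\Lambda_n\|=o(n^{-1/2})$, and $\int f\,d\rho_n=\int f\,d\Lambda_n$ for every $f$ holomorphic on $V$.*

*Proof.* Let $\chi$ be the Riemann map from $V$ onto the unit disc with $\chi(0)=0$ and $\chi'(0)>0$. It is real and increasing on the interval $V\cap\mathbb R$. For real $b$, the Green function of $V$ is
$$
g(z,b)=-\log|A_b(z)|,\qquad A_b(z)=\frac{\chi(z)-\chi(b)}{1-\chi(z)\chi(b)}.
$$
In particular, $g(b,\cdot)$ decreases as one moves away from $b$ along the real axis.

Choose $\epsilon<\eta/3$ with $(1-\epsilon)\theta>\epsilon$. Put $m_n=(1-\epsilon)(\log n)\,m$ and $N=\lfloor m_n(T)\rfloor$. The measure $m$ has no atoms, since its potential is bounded. For $i\le N$, let $b_i\in T$ be the least point with $m_n(-\infty,b_i]=i$.

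For $l\ne i$, compare $g(b_i,b_l)$ with the integral of $g(b_i,\cdot)$ over the unit-mass interval adjacent to $b_l$ on the side of $b_i$. By monotonicity,
$$
\sum_{l\ne i}g(b_i,b_l)\le\int g(b_i,\cdot)\,dm_n\le\tfrac12(1-\epsilon)\log n.\tag{6}
$$
Since $g(0,\cdot)$ has bounded variation on $T$, we also have
$$
\sum_lg(0,b_l)=(1-\epsilon)\theta\log n+O(1).\tag{7}
$$

Let
$$
F(z)=n^{-1/2-2\epsilon}\,\frac{\chi'(z)}{\chi(z)\prod_lA_{b_l}(z)},
$$
and let $\rho_n$ give each pole of $F$ a mass equal to its residue. By (6), the residue at $b_i$ is $O(n^{-2\epsilon})$, uniformly in $i$. By (7), the residue at $0$ has exact order $n^{-1/2-2\epsilon+(1-\epsilon)\theta}$. As $\theta\le\frac12$, it follows that $\|\rho_n\|\to0$. The residues are real and alternate in sign, since they arise from consecutive simple zeros of a real function. This gives (b).

Choose a curve $\{|\chi|=r\}$ that surrounds $T$ and on which $g(\cdot,b)\le\epsilon/m(T)$ for all $b\in T$. On this curve $|F|\le Cn^{-1/2-\epsilon}$. The residue theorem gives (c) with $d\Lambda_n=F\,dz/(2\pi i)$.

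In particular, the total mass of $\rho_n$ is $O(n^{-1/2-\epsilon})$, which is negligible compared with its mass at $0$. Subtract this total from the mass at $0$ of both $\rho_n$ and $\Lambda_n$, and let $\Gamma$ be the curve together with $0$. Changing both signs if necessary gives (a), and (b) and (c) are preserved. ∎

## Appendix D. Auxiliary Results

**(D1) Two-constants theorem** (Ransford, 1995, Section 4.3). Let $F$ be holomorphic on a bounded domain, with $|F|\le M$. Suppose that $\limsup|F|\le\epsilon$ on a boundary set whose harmonic measure at $z$ is $\theta$. Then $|F(z)|\le\epsilon^\theta M^{1-\theta}$.

**(D2) Balayage** (Armitage and Gardiner, 2001, Chapters 5–7). Let $V$ be a bounded simply connected domain. Let $T\subset V$ be a finite union of compact convex sets, none of which is a point. If $s\ge0$ is continuous and superharmonic on $V$, then some measure on $T$ has Green potential at most $s$ on $V$ and equal to $s$ on $T$. For $s=1$ this is the equilibrium measure. Its potential off $T$ is the harmonic measure of $T$ in $V\setminus T$, that is, the probability that Brownian motion hits $T$ before it leaves $V$.

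**(D3) Kernel convergence** (Pommerenke, 1992, Section 1.4). Let bounded simply connected domains decrease, and suppose that the interior of their intersection is a simply connected domain $V\ni0$. Then their Riemann maps, normalized at $0$, converge locally uniformly on $V$ to that of $V$.

**(D4) Two-point bound** (Tsybakov, 2009, Chapter 2). If $nh^2(G_+,G_-)\to0$, the two error probabilities of any test between $G_+$ and $G_-$ sum to at least $1-o(1)$. Under a metric loss, the larger of the two risks of any estimator is at least $\frac12-o(1)$ times the distance between the two targets.
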